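# Bayesian Imitators Agree under Every Common Prior in the Gaussian Location Model, and in No Other Regular Exponential Family of Dimension Three or More

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents who imitate one another learn from data shaped by their own past behavior. They are known to agree in several conjugate models, where Bayes' rule is linear, but it has been unclear whether agreement comes from Bayesian learning or from linearity. In this paper, we study two agents who act by sampling from their posterior predictive distributions and who update on each other's actions. For Gaussian behavior with known covariance, in any finite dimension, we prove that every common prior leads almost surely to consensus at rate $n^{-1/2+o(1)}$. The prior needs no density, moments or convex support. We then prove that consensus can fail in every other regular exponential family of dimension at least three. Each has a four-point common prior under which, with positive probability, the agents concentrate on disjoint hypotheses and neither belief converges. This includes bivariate Gaussian behavior with unknown mean and covariance. In dimension one, finitely supported common priors always give consensus. The non-Gaussian two-dimensional case remains open.

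## I. Introduction

Conventions and shared preferences often form without an external truth to learn. Each agent treats the behavior of others as evidence, and that behavior is in turn a response to the agent's own. Classical agreement theorems do not cover this feedback. They concern agents who see the same data [1], or who reason correctly about one another's information [2].

Kemp, Hongler and Gallay [3] proposed a minimal model of the feedback, in which two Bayesian agents each adopt their current estimate of the other's behavior. For scalar Gaussian behavior with fixed variance and conjugate priors, they obtained linear equations and showed that the preferences converge to a common random value. They left open the dynamics of multidimensional preferences and of a learned covariance.

The closest related results also rely on linearity. Deshpande, Mossel and Sohn [4, Prop. 2.10] proved consensus for coin tosses with a uniform prior, as a model of language models trained on each other's output. That process is a pair of interacting Pólya urns, whose synchronization is well understood [5, 6]. DeBrota and Love [7] simulated the same type of interaction, and observed that the supports of the priors can constrain agreement. Nonlinear urns with a fixed response function have also been studied [8]. A general prior, however, gives a response that changes with the sample size and can sharpen on arbitrarily many scales.

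For a single agent who updates on their own predictive samples, the general answer is Doob's theorem [9]: beliefs converge to a point mass under every prior. This fact underlies martingale posteriors [10], and convergence has been extended to predictive rules that violate the martingale property by a summable amount [11]. For two agents, neither belief is a martingale, and no summable bound is available in advance. Misspecified learning [12] and fictitious play in coordination games [13] can both cycle, so convergence cannot be taken for granted.

In this paper, we ask which models have a two-agent version of Doob's theorem. We first show that the Gaussian location model does, for every common prior and in every finite dimension. We then show that it is the only regular exponential family of dimension at least three that does. We conclude with the one-dimensional case for finite priors, and with the questions that remain.

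## II. Preference Dynamics under General Priors

Let behaviors, identified with their sufficient statistics, follow the exponential family
$$P_\theta(dz)=e^{\theta\cdot z-\psi(\theta)}\lambda(dz),\qquad z\in\mathbb R^d .$$
We assume throughout that the family is *regular of dimension $d$*. That is, $\lambda$ is not concentrated on an affine hyperplane, and $\Theta=\{\psi<\infty\}$ is nonempty and open. Then $\psi$ is real analytic on $\Theta$, with positive definite Hessian. It is quadratic exactly for a *Gaussian location family*, in which the covariance is known. An affine change of coordinates turns such a family into $P_\theta=\mathcal N(\theta,I_d)$.

Agents $A$ and $B$ start with priors $\mu_0,\nu_0$ on $\Theta$. Given the history $\mathcal F_n$ of the first $n$ rounds, they independently draw behaviors
$$X_{n+1}\sim\int P_\theta\,\mu_n(d\theta),\qquad Y_{n+1}\sim\int P_\theta\,\nu_n(d\theta).$$
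Each agent treats the other's behaviors as independent samples. Their *records* are $A_n=\sum_{k\le n}Y_k$ and $B_n=\sum_{k\le n}X_k$, and their posteriors are
$$\mu_n(d\theta)\propto e^{\theta\cdot A_n-n\psi(\theta)}\mu_0(d\theta),\qquad \nu_n(d\theta)\propto e^{\theta\cdot B_n-n\psi(\theta)}\nu_0(d\theta). \tag{1}$$
This is the interaction of Ref. [3], kept in discrete time and with exact predictive sampling.

The *preferences* are $x_n=\int\nabla\psi\,d\mu_n$ and $y_n=\int\nabla\psi\,d\nu_n$. The observed averages are $a_n=A_n/n$ and $b_n=B_n/n$. By *consensus* we mean that $\mu_n$ and $\nu_n$ converge weakly to the same random point mass.

We will use one coupling twice. Run a *restricted process* from the conditioned priors $\mu_0(\cdot\mid U)$ and $\nu_0(\cdot\mid U')$. Conditioning commutes with Bayes' rule. Using independent coin tosses, we can therefore make the true process copy the restricted one for $N\le\infty$ rounds with probability
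$$\prod_{k<N}\mu_k(U)\,\nu_k(U'), \tag{2}$$
conditionally on the restricted path. Here $\mu_k,\nu_k$ are the unconditioned posteriors computed from that path.

### A. Convergence under Gaussian Sampling

**Theorem 1.** *Let $P_\theta=\mathcal N(\theta,I_d)$, with $d\ge1$. Let $\mu_0,\nu_0$ be probability measures with $d\mu_0/d\nu_0=e^{q+g}$, where $q$ is a polynomial of degree at most two and $g$ is bounded. Almost surely there is a point $\theta_\infty\in\operatorname{supp}\mu_0$ such that, for every $\varepsilon>0$,*
$$\int|\theta-\theta_\infty|^2\,d(\mu_n+\nu_n)=O(n^{-1+\varepsilon}).$$

The hypothesis holds for every common prior. It also holds for any two nondegenerate Gaussian priors, and so allows the different initial preferences and learning times of Ref. [3]. The exponent $-1$ cannot be improved, since Gaussian priors give posterior variances of order $1/n$.

The proof follows three quantities. The spread of two beliefs and their symmetrized divergence are
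$$V(\mu,\nu)=\iint|\theta-\theta'|^2\,\mu(d\theta)\nu(d\theta'),\qquad J(\mu,\nu)=\mathrm{KL}(\mu\|\nu)+\mathrm{KL}(\nu\|\mu).$$
We write $V_n,J_n$ for their values at $(\mu_n,\nu_n)$. The third quantity is the free energy $F_n=F_n^A+F_n^B$, where
$$F_n^A=-\log\int e^{-n|\theta-a_n|^2/2}\mu_0(d\theta)\ \ge 0,$$
and $F_n^B$ is defined in the same way from $b_n$ and $\nu_0$.

#### 1. The difference of the records

The drift of $A_n-B_n$ is $-(x_n-y_n)$. For a common prior, Eq. (1) gives $(A_n-B_n)\cdot(x_n-y_n)=J_n\ge0$, so this drift is always restoring. The identity holds because the natural parameter equals the mean.

**Lemma 1.** *Under the hypotheses of Theorem 1, almost surely:*

*(a) $F_n=O(n)$ and $|a_n-b_n|=O(1)$;*

*(b) $|A_n-B_n|^2=O(n\log n)$ and $\sum_{k=1}^n J_k/k=O(\log n)$.*

The proof is in Appendix A.

#### 2. The spread of the beliefs

Lemma 1 does not prevent the agents from hesitating together, or from drifting together forever. The main step is to show that comparable beliefs cannot stay spread out. This holds uniformly over priors and over all bounded length scales.

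**Lemma 2.** *Let $P_\theta=\mathcal N(\theta,I_d)$. For every $\delta>0$ and $R<\infty$ there is $L<\infty$ with the following property. If both priors are supported in one closed ball of radius $0<r\le R$, and $N\ge L/r^2$, then*
$$\frac1N\sum_{k=0}^{N-1}\mathbb E\Big[\frac{V_k}{r^2}-\delta\min(J_k,L)\Big]\le\delta .$$

Appendix B proves this by classifying the stationary states of the belief dynamics. We then apply it along the trajectory, at a length scale that tracks the current beliefs. This gives $F_n\le n^{o(1)}$, and Theorem 1 follows.

### B. Permanent Disagreement in Other Families

**Theorem 2.** *Consider a regular exponential family of dimension $d\ge3$ that is not a Gaussian location family. Every nonempty open subset of $\Theta$ contains distinct points $\theta_1,\dots,\theta_4$ with the following property. For any two priors whose supports are exactly these four points, with positive probability:*

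1. *$\mu_n\{\theta_3,\theta_4\}$ and $\nu_n\{\theta_1,\theta_2\}$ tend to zero exponentially fast;*
2. *$a_n$ and $b_n$ converge to different limits;*
3. *neither $\mu_n$ nor $\nu_n$ converges.*

*In particular, this happens with positive probability under the common uniform prior on the four points.*

#### 1. A trap with four hypotheses

Write $m_i=\nabla\psi(\theta_i)$ for the means and $\ell_i(z)=\theta_i\cdot z-\psi(\theta_i)$ for the log-likelihoods. We call the four points a *trap* if there are points $a,b$ such that:

- **(T1)** $a$ lies in the open segment $(m_3,m_4)$, and $b$ lies in the open segment $(m_1,m_2)$.
- **(T2)** $\ell_1(a)=\ell_2(a)>\max\{\ell_3(a),\ell_4(a)\}$, and $\ell_3(b)=\ell_4(b)>\max\{\ell_1(b),\ell_2(b)\}$.
- **(T3)** The numbers $\kappa=(\theta_1-\theta_2)\cdot(m_3-m_4)$ and $\kappa'=(\theta_3-\theta_4)\cdot(m_1-m_2)$ satisfy $\kappa\kappa'<0$.

The first two conditions say that a mixture of either pair is best explained by the other pair. The third says that the choices within the pairs interact as in the game of matching pennies.

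**Lemma 3.** *The three conclusions of Theorem 2 hold with positive probability for any two priors whose common support is a trap.*

Appendix C proves this lemma. Appendix D constructs traps in every family covered by Theorem 2.

#### 2. Learning a covariance

Take bivariate Gaussian behavior with unknown mean and covariance. Let hypotheses $1,2$ have means $(\pm1,0)$ and precision matrix $\Lambda$. Let hypotheses $3,4$ have means $(0,\pm1)$ and precision matrix $\Lambda'$, where
$$\Lambda=\begin{pmatrix}4&1\\1&2\end{pmatrix},\qquad \Lambda'=\begin{pmatrix}2&-1\\-1&4\end{pmatrix}.$$
Let $a$ and $b$ correspond to equal mixtures. Both determinants equal $7$.

Under the mixture of $3$ and $4$, the expected squared Mahalanobis distance to hypothesis $1$ or $2$ is $\operatorname{tr}(\Lambda\Lambda'^{-1})+\operatorname{tr}\Lambda=64/7$. For hypothesis $3$ or $4$ it is $10$. This gives the first half of (T2), with a gap of $3/7$. A quarter turn exchanges the pairs and gives the second half. Finally, $\kappa=4$ and $\kappa'=-4$. These four Gaussians therefore form a trap.

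### C. One-Parameter Families

Some restriction on the dimension is necessary in Theorem 2, as Appendix E shows.

**Proposition 3.** *If $d=1$ and the priors have the same finite support, consensus occurs almost surely.*

Together, the three results give a classification.

**Corollary 4.** *For a regular exponential family of dimension $d\ne2$, consensus is almost sure under every finitely supported common prior if and only if $d=1$ or the family is a Gaussian location family.*

## III. Discussion

The convergence found in Ref. [3] does not depend on conjugacy. With Gaussian behavior of known covariance, it survives every choice of common prior, at essentially the same rate.

It does depend on the likelihood. Theorem 2 covers choices among four or more alternatives, vectors of three or more independent Poisson counts, and multivariate Gaussian behavior with unknown mean and covariance. Ref. [3] suggests external signals and shocks as ways to break convergence. In these families, two identical agents can diverge without either.

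Several questions remain. We do not decide the two-dimensional families other than the Gaussian location family. These include scalar Gaussian behavior with unknown mean and variance. Our counterexamples use discrete priors, and we make no claim of disagreement under smooth priors with full support. It is also natural to ask whether Proposition 3 holds for every common prior, and on which networks Theorem 1 remains true.

## Appendix A: Bounds for the Gaussian Dynamics

Constants $C$ may change from line to line, and may be random in almost sure statements. For $n\ge1$ the posteriors have all moments, so the conditional moments below are finite. We use two standard facts about a locally square-integrable martingale $M$. It converges on $\{\langle M\rangle_\infty<\infty\}$, and $M_n=O(1+\langle M\rangle_n^{2/3})$ almost surely.

The Gibbs variational principle reads
$$F_n^A=\min_\mu\Big\{\frac n2\int|\theta-a_n|^2d\mu+\mathrm{KL}(\mu\|\mu_0)\Big\}, \tag{A1}$$
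with minimizer $\mu_n$. Together with the density of $\mu_n$, it gives
$$\int|\theta-a_n|^2d\mu_n\le\frac{2F_n^A}{n},\qquad \mu_n(|\theta-a_n|>s)\le e^{F_n^A-ns^2/2}. \tag{A2}$$
In particular, $\int|\theta-a_n|^4d\mu_n\le C(1+F_n^A)^2/n^2$. The same bounds hold for $B$. We also use
$$a_{n+1}-a_n=\frac{y_n-a_n}{n+1}+\frac{Y_{n+1}-y_n}{n+1}. \tag{A3}$$

### 1. Proof of Lemma 1(a)

We adapt the Lyapunov function for smooth fictitious play in potential games [14]. Let $\bar\mu_n=n^{-1}\sum_{k=1}^n\mu_k$ and $\bar\nu_n=n^{-1}\sum_{k=1}^n\nu_k$, with means $\bar x_n,\bar y_n$. Put
$$\Psi_n=\tfrac12V(\bar\mu_n,\bar\nu_n)+\tfrac1n\big[\mathrm{KL}(\bar\mu_n\|\mu_0)+\mathrm{KL}(\bar\nu_n\|\nu_0)\big].$$
For $n\ge2$, let $e_n=a_n-\bar y_{n-1}$, $e_n'=b_n-\bar x_{n-1}$, and
$$W_n=1+\Psi_{n-1}+\sqrt n\,(|e_n|^2+|e_n'|^2).$$
Testing (A1) with $\bar\mu_{n-1}$ gives $F_n^A/n\le2W_n$, and likewise for $B$. Hence the points $x_n,y_n,\bar x_{n-1},\bar y_{n-1},a_n,b_n$ lie within $C\sqrt{W_n}$ of one another. Also, $\mathbb E[|Y_{n+1}-y_n|^2\mid\mathcal F_n]\le CW_n$. The constants in this subsection depend only on $d$.

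As a function of $\mu$, the quantity $\frac12V(\mu,\bar\nu_{n-1})$ equals $\frac12\int|\theta-a_n|^2d\mu+e_n\cdot\int\theta\,d\mu$ plus a constant. By (A1), replacing $\bar\mu_{n-1}$ with $\mu_n$ increases
$$\tfrac12V(\,\cdot\,,\bar\nu_{n-1})+\tfrac1n\mathrm{KL}(\,\cdot\,\|\mu_0)$$
by at most $e_n\cdot(x_n-\bar x_{n-1})$. Since $V$ is bilinear and $\mathrm{KL}$ is convex,
$$\begin{aligned}\Psi_n-\Psi_{n-1}&\le\frac{e_n\cdot(x_n-\bar x_{n-1})+e_n'\cdot(y_n-\bar y_{n-1})}{n}-\frac{(x_n-\bar x_{n-1})\cdot(y_n-\bar y_{n-1})}{n^2}\\&\le Cn^{-5/4}W_n .\end{aligned}$$

Next,
$$e_{n+1}=\frac n{n+1}e_n-\frac1{n+1}\,\frac{y_n-\bar y_{n-1}}{n}+\frac{Y_{n+1}-y_n}{n+1}.$$
By convexity, $\mathbb E[|e_{n+1}|^2\mid\mathcal F_n]\le\frac n{n+1}|e_n|^2+Cn^{-2}W_n$, and the same holds for $e'$. Therefore
$$\mathbb E[W_{n+1}\mid\mathcal F_n]\le(1+Cn^{-5/4})W_n .$$
Conditionally on $\mathcal F_2$, dividing by the convergent product of these factors gives a nonnegative supermartingale. So $\sup_nW_n<\infty$ almost surely, which proves (a). ∎

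### 2. Proof of Lemma 1(b)

Condition on $\mathcal F_1$. Let $\tau$ be the first $n\ge1$ with $F_n/n+|a_n-b_n|^2>K$. By (a), it suffices to work on $\{\tau=\infty\}$ for each integer $K$.

Put $D_n=A_n-B_n+\nabla q(a_n)$. Up to an additive constant,
$$\log\frac{d\mu_n}{d\nu_n}(\theta)=D_n\cdot\theta+\tfrac12(\theta-a_n)\cdot\nabla^2q\,(\theta-a_n)+g(\theta).$$
For $n<\tau$, integrating against $\mu_n-\nu_n$ and using (A2) gives $|J_n-D_n\cdot(x_n-y_n)|\le C$. The increment
$$D_{n+1}-D_n=Y_{n+1}-X_{n+1}+\nabla^2q\,\frac{Y_{n+1}-a_n}{n+1}$$
has conditional mean $-(x_n-y_n)+O(1/n)$ and bounded conditional fourth moment. Thus
$$\mathbb E[|D_{n+1}|^2\mid\mathcal F_n]\le\big(1+\tfrac1{2n}\big)|D_n|^2-2J_n+C .$$
For $Z_n=|D_n|^2/n$ and $n<\tau$, we obtain
$$\mathbb E[Z_{n+1}-Z_n\mid\mathcal F_n]\le\frac{C-Z_n/2-2J_n}{n+1},\qquad \operatorname{Var}(Z_{n+1}\mid\mathcal F_n)\le\frac{C(1+Z_n)}n .$$

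The first inequality bounds $\mathbb E[Z_n;\,n<\tau]$ uniformly in $n$. By the second, the stopped martingale increments of $Z$, divided by $\log(n+1)$, have summable variances. Kronecker's lemma shows that the martingale part of $Z_{n\wedge\tau}$ is $o(\log n)$. On $\{\tau=\infty\}$, summation now yields
$$Z_n+\sum_{1\le k<n}\frac{2J_k}{k+1}=O(\log n).$$
Finally, (A3) and (a) give $a_n=O(\log n)$. Hence $|A_n-B_n|^2=O(n\log n)$. ∎

## Appendix B: Collapse of the Beliefs

### 1. Rescaled dynamics and their stationary states

The Gaussian dynamics commute with translations. If the priors lie in a ball of radius $r$, center the ball, divide parameters by $r$, multiply records by $r$, and let one round last $h=r^2$. The beliefs then lie in the closed unit ball and satisfy
$$\mu_t\propto e^{\theta\cdot A_t-t|\theta|^2/2}\mu_0,\qquad \nu_t\propto e^{\theta\cdot B_t-t|\theta|^2/2}\nu_0 .$$
Here $t\in h\mathbb N$ and $A_{t+h}-A_t=h\vartheta+\sqrt h\,\xi$, with $\vartheta\sim\nu_t$ and $\xi$ standard Gaussian. The rule for $B$ is symmetric. For $h=0$, define instead
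$$dA_t=y_t\,dt+d\beta_t,\qquad dB_t=x_t\,dt+d\beta_t',$$
with independent Brownian motions $\beta,\beta'$. This limit is a cross-coupled version of Eldan's stochastic localization [15].

Each posterior is Lipschitz in total variation as a function of the record and the time, uniformly over priors on the unit ball. So for every $h\ge0$, the beliefs form a well-defined, time-homogeneous Markov process. Its state space $\mathcal X$ is the weakly compact space of pairs of probability measures on the ball. Write $\mathcal K_t^h$ for its transition operator.

Suppose $h_j\to h$ with $h_j>0$. Let $t$ be an admissible time for $h$, and let $t_j\in h_j\mathbb N$ tend to $t$. Then
$$\mathcal K_{t_j}^{h_j}f\to\mathcal K_t^hf\quad\text{uniformly on }\mathcal X,\qquad f\in C(\mathcal X). \tag{B1}$$
For $h>0$, this follows by coupling finitely many rounds. For $h=0$, use the same Brownian motions in both processes. The sampling errors $\sum h_j(\vartheta-y)$ form a martingale with variance $O(h_j)$ on bounded time intervals. Gronwall's inequality then bounds the mean square distance between the records by $O(h_j)$, uniformly in the initial state.

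The operators preserve $C(\mathcal X)$. This is immediate for $h>0$, and follows from (B1) for $h=0$.

**Lemma 4.** *Let $h\ge0$, and let $\Gamma$ be an invariant probability measure on $\mathcal X$. If $J<\infty$ holds $\Gamma$-almost surely, then $V=0$ holds $\Gamma$-almost surely.*

*Proof.* By ergodic decomposition, we may assume that $\Gamma$ is ergodic. Start the process from $\Gamma$. Since $J<\infty$, the beliefs have a common support $S$. Updating preserves supports, so $S$ is deterministic by ergodicity.

The ergodic theorem and the martingale law of large numbers give
$$A_t/t\to\bar a:=\mathbb Ey_0,\qquad B_t/t\to\bar b:=\mathbb Ex_0 .$$
Both limits are means of measures with support $S$. They therefore lie in the relative interior of $\operatorname{conv}S$.

Since $\mu_t\propto e^{-t|\theta-A_t/t|^2/2}\mu_0$, Laplace's principle gives
$$\int|\theta-\bar a|^2d\mu_t\to\operatorname{dist}(\bar a,S)^2 .$$
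The expectation of the left side is constant by stationarity. Hence all points of $S$ are equidistant from $\bar a$, and likewise from $\bar b$. It follows that $\theta\cdot(\bar a-\bar b)$ is constant on $\operatorname{conv}S$, which forces $\bar a=\bar b$.

Suppose that $S$ is not a single point. Translate so that $\bar a=0$, and project the records onto $E=\operatorname{span}S\neq\{0\}$. Fix an initial state with support $S$ from which $A_t/t\to0$ and $B_t/t\to0$ almost surely.

As $|\theta|$ is constant on $S$, we have $x_t=\nabla\Phi(A_t)$, where $\Phi(z)=\log\int e^{\theta\cdot z}d\mu_0$. The origin is interior to $\operatorname{conv}S$ in $E$. So for some $c\in(0,1]$,
$$z\cdot\nabla\Phi(z)\ge\Phi(z)\ge c|z|-C,\qquad z\in E,$$
and we may take the same constants for $\nu_0$. The drift per unit time of $G_t=A_t\cdot B_t$ is therefore
$$A_t\cdot x_t+B_t\cdot y_t+h\,x_t\cdot y_t\ \ge\ c(|A_t|+|B_t|)-C\ \ge\ 2c\sqrt{G_t^+}-C. \tag{B2}$$

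For any admissible $T>0$, the law of $(A_T,B_T)$ is equivalent to Lebesgue measure on $E^2$. Thus the event
$$|A_T|<2T,\qquad |B_T|<2T,\qquad G_T>T^2$$
has positive probability. Given this event, the martingale part $M_t$ of $G_t-G_T$ satisfies $\mathbb EM_t^2\le Ct^3$ for $t\ge T\ge1$. Doob's inequality on dyadic intervals shows that, with conditional probability at least $1-C/T$,
$$|M_t|\le c^2t^2/8\quad\text{for all }t\ge T.$$

Take $T$ large. On this event, $G_t>c^2t^2/4$ for all $t\ge T$. Indeed, at a first violation, (B2) would give
$$G_t\ge T^2+\tfrac12c^2(t^2-T^2)-Ct-\tfrac18c^2t^2\ge\tfrac38c^2t^2-Ct>\tfrac14c^2t^2 .$$
This contradicts $G_t/t^2\to0$. So $S$ is a single point, and $V=0$. ∎

### 2. Proof of Lemma 2

Suppose that there is a counterexample for each $L=j\in\mathbb N$, with radius $r_j$ and length $N_j$. Rescale it, put $h_j=r_j^2$, and let $\Gamma_j$ be the average of the laws of its first $N_j$ states. Since $V\le4$ on $\mathcal X$,
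$$\int V\,d\Gamma_j\ge\delta,\qquad\int\min(J,j)\,d\Gamma_j\le4/\delta .$$
Along a subsequence, $h_j\to h\in[0,R^2]$ and $\Gamma_j\to\Gamma$.

As in the Krylov–Bogolyubov argument, telescoping gives
$$\Big|\int(\mathcal K_{t_j}^{h_j}f-f)\,d\Gamma_j\Big|\le\frac{2t_j\|f\|_\infty}{N_jh_j}\to0 .$$
By (B1), $\Gamma$ is invariant. The function $V$ is continuous and $J$ is lower semicontinuous. Hence $\int V\,d\Gamma\ge\delta$ and $\int J\,d\Gamma\le4/\delta$, contradicting Lemma 4. ∎

### 3. Proof of Theorem 1

Fix $\varepsilon\in(0,1)$, and define the increasing process
$$H_n=n^\varepsilon+\sum_{1\le k<n}V_k .$$

**Step 1: the accumulated spread controls the free energy.** Write $Y=Y_{n+1}$. We have
$$(n+1)|\theta-a_{n+1}|^2=n|\theta-a_n|^2+|\theta-Y|^2-\tfrac n{n+1}|Y-a_n|^2 .$$
Jensen's inequality gives
$$\begin{aligned}F^A_{n+1}-F^A_n&\le\tfrac12\int|\theta-Y|^2d\mu_n-\tfrac n{2(n+1)}|Y-a_n|^2\\&\le\tfrac12V_n+(a_n-x_n)\cdot(Y-y_n)+\frac{|Y-a_n|^2}{2(n+1)} .\end{aligned}$$

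By Lemma 1(a), the last terms have conditional means $O(1/n)$. They are summable after division by $\log^2(n+1)$, so their partial sums are $O(\log^2n)$. Put $F_n^*=\max_{k\le n}F_k$. By (A2), the middle terms form a martingale with bracket $O(F_n^*\log n)$. Adding the inequality for $B$, we find
$$F_n^*\le\sum_{1\le k<n}V_k+C(F_n^*\log n)^{2/3}+C\log^2n .$$
Young's inequality gives $F_n^*\le2\sum_{1\le k<n}V_k+C\log^2n$. By Lemma 1, almost surely there is then an integer $K$ such that, for all large $n$,
$$F_n\le2H_n,\qquad n|a_n-b_n|^2\le H_n,\qquad H_n\le Kn. \tag{B3}$$

**Step 2: an estimate on one block.** Fix $K$ and $\delta>0$. Take $L$ from Lemma 2 with $R=4\sqrt K$, and take a large deterministic $n_0$. Let $\tau$ be the first $n\ge n_0$ at which (B3) fails. For $n_0\le n<\tau$, (A2) gives
$$V_n\le15H_n/n,\qquad H_{n+1}\le(1+16/n)H_n. \tag{B4}$$

Divide the times from $n_0$ onward into blocks. For a block starting at $n=n_i<\tau$, set
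$$r^2=16H_n/n,\qquad N=\lceil L/r^2\rceil,\qquad n_{i+1}=n+N .$$
Then $N\le Ln^{1-\varepsilon}+1$ and $Nr^2\le L+16K$. Define
$$\zeta_i=\frac1N\sum_{k=n}^{n+N-1}\Big[\mathbf 1_{\{k<\tau\}}\frac{V_k}{r^2}-\delta\min(2J_k,L)\Big].$$
For large $n_0$, (B4) gives $-\delta L\le\zeta_i\le1$. We claim that, for large $n_0$,
$$\mathbb E[\zeta_i\mid\mathcal F_{n_i}]\le2\delta\quad\text{on }\{n_i<\tau\}. \tag{B5}$$

Let $U$ be the closed ball of radius $r$ about $a_n$. It contains the ball of radius $3r/4$ about $b_n$. By (A2) and (B3), both $\mu_n(U^c)$ and $\nu_n(U^c)$ are at most $e^{-n^\varepsilon}$. Run the restricted process from $\mu_n(\cdot\mid U)$ and $\nu_n(\cdot\mid U)$, placing the origin at $a_n$.

After $j\ge1$ restricted rounds, the sum $s$ of either agent's new observations satisfies $|s|\le jr+|\Xi_j|$, where $\Xi_j\sim\mathcal N(0,jI_d)$. The likelihood $e^{\theta\cdot s-j|\theta|^2/2}$ is at most $e^{|s|^2/(2j)}$ everywhere. On $U$ it is at least $e^{-r|s|-jr^2/2}$. These data therefore multiply the unconditioned odds of $U^c$ by at most
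$$\exp\frac{(|s|+jr)^2}{2j}\le\exp\big(4jr^2+|\Xi_j|^2/j\big).$$

With probability $1-o(1)$, we have $|\Xi_j|^2/j\le n^\varepsilon/2$ for both agents and all $1\le j<N$. Here $o(1)$ refers to $n\to\infty$, uniformly over states satisfying (B3). On this event, both unconditioned masses of $U^c$ stay below $e^{-n^\varepsilon/3}$. By (2), with probability $1-o(1)$ the true process also copies the restricted one throughout the block.

When both events occur, the restricted quantities $V_k^U,J_k^U$ satisfy
$$J_k^U\le2J_k,\qquad \mathbf 1_{\{k<\tau\}}V_k\le V_k^U+Ce^{-n^\varepsilon/6}.$$
The first bound follows from the chain rule, which gives $\mathrm{KL}(\mu\|\nu)\ge\mu(U)\,\mathrm{KL}(\mu(\cdot\mid U)\|\nu(\cdot\mid U))$. The second follows from Cauchy–Schwarz and the fourth-moment bound after (A2), with $C$ depending only on $K$. Its error term is $o(r^2)$, since $r^2\ge1/n$.

Both $\zeta_i$ and the corresponding restricted average are bounded. Lemma 2 therefore gives $\mathbb E[\zeta_i\mid\mathcal F_{n_i}]\le\delta+o(1)$, which proves (B5).

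**Step 3: summing the blocks.** Put $w_i=(n_{i+1}-n_i)/n_i$, which is $\mathcal F_{n_i}$-measurable and at most one. On $\{\tau=\infty\}$, we have $w_i\to0$ and $\sum_{i<j}w_i\sim\log n_j$. By (B5) and the martingale law of large numbers,
$$\sum_{n_0\le k<n_j}\Big[\frac{V_k}{16H_k}-\frac{4\delta J_k}{k}\Big]\le\sum_{i<j}w_i\zeta_i\le(2\delta+o(1))\log n_j .$$

Almost every trajectory has $\tau=\infty$ for some $K$ and all large $n_0$. The constant in Lemma 1(b) does not depend on $\delta$. Letting $\delta\to0$ along a sequence, we obtain
$$\sum_{1\le k<n}V_k/H_k=o(\log n)\quad\text{almost surely.}$$
Since $\log H_{k+1}-\log H_k\le\varepsilon/k+V_k/H_k$, it follows that $H_n\le n^{\varepsilon+o(1)}$. As $\varepsilon$ was arbitrary, (B3) gives $F_n\le n^{o(1)}$ almost surely.

**Step 4: convergence.** By (A2) and Lemma 1(b), $|y_n-a_n|\le n^{-1/2+o(1)}$. The drift terms in (A3) are therefore summable, with tails at most $n^{-1/2+o(1)}$.

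For every $\varepsilon\in(0,1/2)$, the martingale $\sum_k k^{1/2-\varepsilon}(Y_{k+1}-y_k)/(k+1)$ has finite bracket and converges. By Abel summation, the noise terms in (A3) have tails $O(n^{-1/2+\varepsilon})$.

Thus $a_n$ converges to some $\theta_\infty$, with $|a_n-\theta_\infty|\le n^{-1/2+o(1)}$. The same holds for $b_n$ by Lemma 1(b). Equation (A2) now gives the stated rate. The limit lies in $\operatorname{supp}\mu_0$, since that set is closed and carries every $\mu_n$. ∎

## Appendix C: Dynamics inside a Trap

We prove Lemma 3. Consider the restricted process with $U=\{\theta_1,\theta_2\}$ and $U'=\{\theta_3,\theta_4\}$. By (T1), there are $p,p'\in(0,1)$ with
$$b=pm_1+(1-p)m_2,\qquad a=p'm_3+(1-p')m_4 .$$
Let $S_n$ be $A$'s log odds of $\theta_1$ against $\theta_2$. Let $S_n'$ be $B$'s log odds of $\theta_3$ against $\theta_4$. By (T2), $S_{n+1}-S_n=(\theta_1-\theta_2)\cdot(Y_{n+1}-a)$, and similarly for $S'$. With $\sigma(s)=1/(1+e^{-s})$,
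$$\mathbb E[S_{n+1}-S_n\mid\mathcal F_n]=\kappa(\sigma(S_n')-p'),\qquad \mathbb E[S'_{n+1}-S'_n\mid\mathcal F_n]=\kappa'(\sigma(S_n)-p). \tag{C1}$$
The martingale parts are $o(n)$ almost surely.

Consequently, every subsequence of the paths $t\mapsto(S_{\lfloor nt\rfloor},S'_{\lfloor nt\rfloor})/n$ on $[0,1]$ has a uniformly convergent subsequence. Any limit $(s,s')$ is Lipschitz, starts at the origin, and satisfies
$$\dot s=\kappa(\mathbf 1_{\{s'>0\}}-p')\ \text{ where }s'\ne0,\qquad \dot s'=\kappa'(\mathbf 1_{\{s>0\}}-p)\ \text{ where }s\ne0 .$$

We use the standard energy for fictitious play in zero-sum games [16],
$$\mathcal H=|\kappa'|\,(s^+-ps)+|\kappa|\,\big((s')^+-p's'\big).$$
It is nonnegative and vanishes only at the origin. Its derivative along the limit path is zero almost everywhere:

- Where $ss'\ne0$, the derivative has the factor $|\kappa'|\kappa+|\kappa|\kappa'$, which vanishes by (T3).
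- The times at which exactly one coordinate vanishes are isolated, because that coordinate has nonzero derivative.
- Where both vanish, $\mathcal H$ is at its minimum, so its derivative is zero if it exists.

Thus every limit path is zero, and $S_n,S_n'=o(n)$. By (C1), the Cesàro averages of $\sigma(S_n)$ and $\sigma(S_n')$ tend to $p$ and $p'$. The martingale law of large numbers then gives $a_n\to a$ and $b_n\to b$. These limits differ by (T2).

If $\sigma(S_n)$ converged, its limit would be $p\in(0,1)$, so $S_n$ would converge. But $(\theta_1-\theta_2)\cdot Y$ is nondegenerate under both $P_{\theta_3}$ and $P_{\theta_4}$. Each increment of $S_n$ therefore exceeds a fixed size with conditional probability bounded below. By the conditional Borel–Cantelli lemma, $\sigma(S_n)$ almost surely fails to converge. The same holds for $\sigma(S'_n)$.

Finally, compute the unconditioned posteriors along this restricted path. By (T2) and the convergence of $a_n,b_n$, the masses $\mu_n(U')$ and $\nu_n(U)$ decay exponentially. The infinite product (2) is therefore almost surely positive. With positive probability the true process copies the restricted one forever, and all three conclusions hold. ∎

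## Appendix D: Constructing Traps

### 1. A criterion for the Gaussian family

**Lemma 5.** *Let $d\ge2$. Suppose that the cubic form $\nabla^3\psi(\theta)$ is divisible by the quadratic form $\nabla^2\psi(\theta)$ for all $\theta$ in a nonempty open set. Then $\psi$ is quadratic.*

*Proof.* We first show that the graph of $\psi$ lies on a quadric. This is the Maschke–Pick–Berwald theorem of affine geometry (see [17]), and we include the short computation.

With subscripts on $\psi$ denoting derivatives, divisibility means $\psi_{ijk}=\tau_i\psi_{jk}+\tau_j\psi_{ik}+\tau_k\psi_{ij}$ for some vector $\tau$. Contracting with the inverse Hessian gives $\tau=-\nabla w/w$, where $w=(\det\nabla^2\psi)^{-1/(d+2)}>0$. Hence
$$w\psi_{ijk}+w_i\psi_{jk}+w_j\psi_{ik}+w_k\psi_{ij}=0. \tag{D1}$$
By analyticity, this holds on all of $\Theta$. Differentiating in the index $l$ and antisymmetrizing in $k,l$ gives
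$$w_{il}\psi_{jk}+w_{jl}\psi_{ik}=w_{ik}\psi_{jl}+w_{jk}\psi_{il}.$$
Contraction in $j,k$ yields $w_{il}=\gamma\psi_{il}$ for a scalar function $\gamma$. Symmetry of third derivatives gives $\gamma_k\psi_{il}=\gamma_l\psi_{ik}$, so $\gamma$ is constant because $d\ge2$. Thus $w=\gamma\psi+L$, with $L$ affine. Equation (D1) says that
$$f=\tfrac\gamma2\psi^2+L\psi$$
has vanishing third derivatives. So $f$ is a polynomial of degree at most two.

We now exclude the non-Gaussian quadrics. Since $\Theta$ is open, Fatou's lemma shows that $\psi\to\infty$ at every finite boundary point of $\Theta$.

Suppose $\gamma\ne0$. Then $w^2=L^2+2\gamma f$, so $\psi$ is bounded on bounded sets and $\Theta=\mathbb R^d$. Along a line, $w^2$ is a positive polynomial $\pi(t)$ of degree at most two. It is nonconstant, since $w''=\gamma\psi''\ne0$. It therefore has two simple nonreal zeros. The Laplace transform $e^\psi$ is entire along the line, so $w'=\gamma\psi'+L'$ is meromorphic on $\mathbb C$. But $(w')^2=(\pi')^2/(4\pi)$ has simple poles, which is impossible for a square.

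So $\gamma=0$ and $\psi=f/L$. If $L$ is constant, we are done. Otherwise the boundary behavior forces $\Theta=\{L>0\}$. Restrict to an affine plane on which $L$ is nonconstant. After completing a square, there are affine coordinates $s=L$ and $t$ in which
$$\psi=\frac{t^2+c}{s}+\text{an affine function},\qquad s>0 .$$
Let $Z,Z'$ be the centered statistics dual to $s,t$. At the parameter $(s,0)$, their cumulants give
$$\operatorname{Var}Z=\frac{2c}{s^3},\qquad \operatorname{Cov}(Z,Z'^2)=-\frac2{s^2},\qquad \operatorname{Var}(Z'^2)=\frac8{s^2}.$$
Cauchy–Schwarz gives $s\le4c$ for every $s>0$, a contradiction. ∎

### 2. Choosing two directions

We use Gleason's theorem [18] in the following form. For $d\ge3$, a bounded function on the unit sphere of $\mathbb R^d$ that has the same sum over every orthonormal basis is the restriction of a quadratic form.

**Lemma 6.** *Let $d\ge3$. Let $\phi_3$ be a cubic form on $\mathbb R^d$ that is not divisible by $|u|^2$, and let $\phi_4$ be any quartic form. Put $k=\phi_4-2\phi_3^2$. There is an orthonormal pair $u,v$ such that*

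*(i) $\nabla k(u)\cdot v\ne\nabla k(v)\cdot u$;*

*(ii) $\nabla\phi_3(u)-\nabla\phi_3(v)\notin\operatorname{span}(u,v)$.*

*Proof.* For $d\ge3$, the orthonormal pairs form a connected analytic manifold. Each condition says that an analytic map on this manifold does not vanish. It therefore suffices to satisfy the two conditions separately.

Suppose that (i) always fails. Then $k(u)+k(v)$ is unchanged when the pair is rotated in its plane. Plane rotations generate $SO(d)$ and $k$ is even, so $k$ has the same sum over every orthonormal basis. By Gleason's theorem, $k$ agrees on the sphere with a quadratic form $k_2$. Homogenizing gives
$$2\phi_3(u)^2=|u|^2\phi_4(u)-|u|^4k_2(u).$$
The polynomial $|u|^2$ is irreducible, so it divides $\phi_3$. This is a contradiction.

Suppose that (ii) always fails, and let $T$ be the symmetric trilinear form of $\phi_3$. Then $T(u,u,z)=T(v,v,z)$ for all orthonormal triples. Applying this to $(u\pm v)/\sqrt2$ also gives $T(u,v,z)=0$. In the standard basis, these identities imply
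$$\phi_3(u)=|u|^2(\tau\cdot u)+\sum_jc_ju_j^3$$
for some $\tau$ and $c_j$. The trilinear form of the first term vanishes on orthogonal triples. Hence $\sum_jc_ju_jv_jz_j=0$ on all such triples. In any three coordinates $i,j,l$, the triples
$$(1,\pm1,0),\qquad(1,\mp1,\sqrt2),\qquad(1,\mp1,-\sqrt2)$$
give $c_i\pm c_j=0$. So every $c_j$ vanishes, and again $|u|^2$ divides $\phi_3$. ∎

### 3. Proof of Theorem 2

By Lemma 5, the given open set contains a point at which $\nabla^2\psi$ does not divide $\nabla^3\psi$. Let $\phi$ be the Legendre transform of $\psi$, so that the natural parameter with mean $m$ is $\nabla\phi(m)$. For $\tilde u=\nabla^2\phi\,u$, we have
$$\nabla^2\phi[u,u]=\nabla^2\psi[\tilde u,\tilde u],\qquad\nabla^3\phi[u,u,u]=-\nabla^3\psi[\tilde u,\tilde u,\tilde u].$$
Divisibility therefore fails for $\phi$ as well.

An affine change of the behavior variable, a shift of $\theta$, and a rescaling of $\lambda$ preserve (T1)–(T3). We may thus assume that the chosen point has mean $0$, and that
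$$\phi(m)=\tfrac12|m|^2+\phi_3(m)+\phi_4(m)+O(|m|^5),$$
where $|m|^2$ does not divide $\phi_3$. The hypothesis with mean $m$ has log-likelihood $\ell_m(z)=\phi(m)+\nabla\phi(m)\cdot(z-m)$. In particular,
$$-\ell_m(0)=\tfrac12|m|^2+2\phi_3(m)+O(|m|^4).$$

**Two crossing chords.** For a unit vector $u$ and small $\rho>0$, the equation $\ell_{tu}(0)=-\rho^2/2$ has two simple roots near zero,
$$t_\pm(u)=\pm\rho-2\phi_3(u)\rho^2+O(\rho^3).$$
Use the expansion $\nabla\phi(tu)=tu+t^2\nabla\phi_3(u)+t^3\nabla\phi_4(u)+O(t^4)$. Uniformly in $u$, it gives
$$\nabla\phi(t_\pm u)=t_\pm u+\rho^2\nabla\phi_3(u)+O(\rho^3), \tag{D2}$$
$$\frac{\nabla\phi(t_+u)-\nabla\phi(t_-u)}{t_+-t_-}=u+\rho^2\nabla k(u)+O(\rho^3), \tag{D3}$$
with $k=\phi_4-2\phi_3^2$.

Take $u,v$ from Lemma 6. Let $\omega$ lie strictly between the two numbers in (i), and let $v_\rho$ be the unit vector along $v-\omega\rho^2u$. Set
$$m_{1,2}=t_\pm(u)\,u,\qquad m_{3,4}=t_\pm(v_\rho)\,v_\rho,\qquad\theta_i=\nabla\phi(m_i).$$
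By (D3), for small $\rho$ the signs of $\kappa$ and $\kappa'$ are those of $\nabla k(u)\cdot v-\omega$ and $\nabla k(v)\cdot u-\omega$. So (T3) holds.

By (ii), there is a vector $z\perp u,v$ with $z\cdot\nabla\phi_3(u)>z\cdot\nabla\phi_3(v)$. By (D2), for small $\rho$ there is a number $\chi$ such that
$$\min(z\cdot\theta_1,z\cdot\theta_2)>\chi>\max(z\cdot\theta_3,z\cdot\theta_4). \tag{D4}$$
Fix such a $\rho$, small enough that the four points lie in the given open set.

**Separating the chords.** For small $\epsilon>0$, put $a=\epsilon z$ and $b=0$. The roots above are simple. By the implicit function theorem, we can choose nearby points $m_1,m_2$ on the line $b+\mathbb Ru$, and $m_3,m_4$ on the line $a+\mathbb Rv_\rho$, such that
$$\ell_1(a)=\ell_2(a)=-\rho^2/2+\epsilon\chi,\qquad\ell_3(b)=\ell_4(b)=-\rho^2/2 .$$
Conditions (T1), (T3) and (D4) hold by continuity. Since $\ell_i(a)-\ell_i(b)=\epsilon\,z\cdot\theta_i$, we have, for $i\in\{1,2\}$ and $j\in\{3,4\}$,
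$$\ell_i(a)-\ell_j(a)=\epsilon(\chi-z\cdot\theta_j)>0,\qquad\ell_j(b)-\ell_i(b)=\epsilon(z\cdot\theta_i-\chi)>0 .$$
This is (T2). The four points form a trap, and Lemma 3 completes the proof. ∎

## Appendix E: The One-Dimensional Case

We prove Proposition 3. Fix $\theta$ in the common support. Let $\mathbb P$ be the law of the interaction, and let $\mathbb Q$ make all behaviors independent with law $P_\theta$. Write $p_\theta$ for the density of $P_\theta$, and $p_k^A,p_k^B$ for the predictive densities.

Under $\mathbb Q$, the variables $X_{k+1}$ and $Y_{k+1}$ have the same conditional law. Exchanging them in each term of the chain rule gives
$$\begin{aligned}\mathrm{KL}(\mathbb Q|_{\mathcal F_n}\|\mathbb P|_{\mathcal F_n})&=\mathbb E_{\mathbb Q}\sum_{k<n}\log\frac{p_\theta(Y_{k+1})\,p_\theta(X_{k+1})}{p_k^A(Y_{k+1})\,p_k^B(X_{k+1})}\\&=\mathbb E_{\mathbb Q}\log\frac{\mu_n\{\theta\}\nu_n\{\theta\}}{\mu_0\{\theta\}\nu_0\{\theta\}}\le-\log\big(\mu_0\{\theta\}\nu_0\{\theta\}\big).\end{aligned}$$
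The bound passes to $n=\infty$. Consensus has $\mathbb Q$-probability one, so data processing shows that its $\mathbb P$-probability is at least $\mu_0\{\theta\}\nu_0\{\theta\}$. Apply this from time $n$ and use Lévy's zero–one law. Almost surely, if consensus fails, then
$$\sum_\theta\mu_n\{\theta\}\nu_n\{\theta\}\to0. \tag{E1}$$

Put $D_n=A_n-B_n$. The ratio $\mu_n\{\theta\}/\nu_n\{\theta\}$ is proportional to $e^{D_n\theta}\mu_0\{\theta\}/\nu_0\{\theta\}$. So (E1) forces $|D_n|\to\infty$. Moreover,
$$\mu_n\{\theta\}\nu_n\{\theta'\}\le Ce^{D_n(\theta-\theta')}.$$
On the event (E1), the measure $\mu_n\otimes\nu_n$ therefore concentrates on pairs for which $\theta-\theta'$ is nonzero and has the sign of $D_n$. Since $\psi'$ is strictly increasing and the support is finite, eventually $\operatorname{sgn}(D_n)(x_n-y_n)\ge c>0$.

It follows that, eventually,
$$\mathbb E\big[|D_{n+1}|-|D_n|\ \big|\ \mathcal F_n\big]\le-c+C/|D_n|\le-c/2 .$$
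The increments have bounded conditional variances. The martingale law of large numbers would then make $|D_n|$ negative. So (E1) has probability zero, and consensus is almost sure. ∎
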